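# The price of consensus: sharp bounds for the clustering risk of the Rand median

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H30, 68Q32

*Keywords:* Cluster analysis; Pairwise dissimilarity; Median clustering; Rand distance; Poincaré inequality; Spectral rounding

## Abstract

The Rand median aggregates an ensemble of partitions without looking at the dissimilarity $D$ by which their within-cluster point scatter, or *clustering risk*, is measured. We determine by how much its risk can exceed the average risk of the ensemble, with no assumption on the data distribution or on the ensemble. The worst ratio is finite if and only if $D$ satisfies a relaxed triangle inequality, and it is then of the order of the square root of the constant in that inequality. It equals $2$ for the Euclidean and $l_1$ distances. For the squared Euclidean distance it equals $4/(3-\zeta^2)=2.5628\ldots$, where $\zeta\tanh\zeta=1$. No such guarantee holds for a median taken among partitions with at most $L\ge3$ cells. Nevertheless, every ensemble of partitions with $K$ cells has a $(1+\varepsilon)$-approximate median with $O(K/\varepsilon)$ cells that achieves the sharp constants for all squared Hilbertian dissimilarities at once. This number of cells is of optimal order, and the statement does not extend to general metrics.

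## 1. Introduction

In binary classification, the error of a majority vote is at most twice the average error of the voters, whatever the distribution of the data. In cluster analysis, the usual substitute for the vote is the *median partition* [2,19], which minimizes the average Rand distance [18] to the members of an ensemble. It is also the Bayes estimate under Binder's loss with equal costs [4]. The quality of a partition, on the other hand, is commonly measured by its within-cluster point scatter, which involves a dissimilarity that the median never sees. Can the consensus of good clusterings be a bad clustering?

The argument used for classifiers does not settle this question. A pairwise majority vote need not be transitive, and a median may join two points that nearly all members of the ensemble keep apart.

The closest earlier work is that of Clémençon [7], who studies the clustering risk and the Rand median in a common framework. Proposition 2 in [7] shows that the median of asymptotically optimal partitions is asymptotically optimal, under a fast rate condition which forces all near-optimal partitions to be close to a unique optimum. The other guarantees we know of concern different criteria: approximation of the median objective itself [1,5,8,11], recovery of a ground-truth partition [14,20], and a spectral objective built from the ensemble [21]. To our knowledge, no distribution-free comparison between the clustering risk of the median and that of the ensemble is available.

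Here we give such a comparison, with the right order of magnitude for every dissimilarity and the exact constant for the usual ones. These results come from a single inequality. Inside a cell of the median, any two sets are at least as strongly associated by the ensemble as two end segments of $[0,1]$ with the same masses are by a uniform random cut.

The risk decreases under refinement, and the median may have many more cells than the ensemble members, so the number of cells must be considered as well. Simply capping it destroys the guarantee, even when all members are exact risk minimizers. We show that the guarantee can be restored at an arbitrarily small cost in the Rand objective. The main step is a rounding theorem: the average Laplacian of any ensemble of $K$-cell partitions dominates the Laplacian of one partition with $O(K)$ cells. Its proof uses the barrier method of Batson, Spielman and Srivastava [3,9] and the theorem of Marcus, Spielman and Srivastava [17]. The statement is akin to the existence of spectrally thin trees [13].

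Section 2 fixes the framework. General dissimilarities are treated in Section 3, and the exact constants are computed in Section 4. Section 5 shows the failure of capped medians, and Section 6 provides the near-median with few cells. All proofs are collected in the Appendix.

## 2. Theoretical background

We recall the objects studied in [7] and define the quantity to be computed.

### 2.1. Probabilistic setup and notations

Let $\mathcal X$ be a measurable space with at least two points and measurable singletons. Let $X,X',X''$ be independent with distribution $\mu$ on $\mathcal X$. Partitions are finite and measurable, and $\Pi_K$ is the set of partitions with at most $K$ cells. We put $\Phi_{\mathcal P}(x,x')=1$ if $x$ and $x'$ share a cell of $\mathcal P$, and $0$ otherwise.

A *dissimilarity* is a symmetric measurable function $D:\mathcal X^2\to[0,\infty)$ vanishing exactly on the diagonal. The clustering risk and the Rand distance are

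$$W_D(\mathcal P)=\mathbb E[D(X,X')\Phi_{\mathcal P}(X,X')],\qquad d_R(\mathcal P,\mathcal P')=\mathbb P\{\Phi_{\mathcal P}(X,X')\ne\Phi_{\mathcal P'}(X,X')\}.$$

When $\mu$ is the empirical measure of $n$ observations, these are the $U$-statistics of [7], up to the factor $1-1/n$.

### 2.2. Ensembles and Rand medians

An *ensemble* is a list $\mathbf P=(\mathcal P^{(1)},\dots,\mathcal P^{(M)})$ of partitions, repetitions being allowed. Its *co-association kernel* [10] and its average risk are

$$p=\frac1M\sum_{m=1}^M\Phi_{\mathcal P^{(m)}},\qquad W_D(\mathbf P)=\frac1M\sum_{m=1}^MW_D(\mathcal P^{(m)})=\mathbb E[pD].$$

Here and below, the arguments $(X,X')$ are omitted inside expectations. A *Rand median* is a minimizer, over all partitions, of

$$\Theta(\mathcal P)=\frac1M\sum_{m=1}^Md_R(\mathcal P,\mathcal P^{(m)})=\mathbb E|\Phi_{\mathcal P}-p|=\mathbb E[p]+\mathbb E[(1-2p)\Phi_{\mathcal P}].\tag{1}$$

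The minimum is denoted by $\Theta^*$.

We call *blocks* the cells of the common refinement of the ensemble. A *block partition* is one whose cells are unions of blocks. Some block partition is always a median. Indeed, given $\mathcal P$, draw independently one point from the conditional distribution of each block of positive mass, and move the block to the cell of that point. Null blocks may be placed anywhere. In (1), the expected contribution of two distinct blocks is unchanged, and that of a single block cannot increase, since $p=1$ there. As there are finitely many block partitions, the claim follows.

**Definition 1** (*Price of Consensus*). The price of consensus $\Lambda(D)\in[0,\infty]$ is the smallest constant such that

$$W_D(\overline{\mathcal P})\le\Lambda(D)\,W_D(\mathbf P)$$

for every distribution $\mu$, every ensemble $\mathbf P$ and every Rand median $\overline{\mathcal P}$ of $\mathbf P$.

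### 2.3. Classes of dissimilarities

Let $\kappa(D)\in[1,\infty]$ be the smallest $\kappa$ such that

$$D(x,y)\le\kappa\{D(x,z)+D(z,y)\}\quad\text{for all }x,y,z.$$

Metrics correspond to $\kappa=1$. For $q\ge1$, let $\mathcal D_q$ be the class of dissimilarities of the form

$$D(x,x')=\int|f_\omega(x)-f_\omega(x')|^q\,\lambda(d\omega),\tag{2}$$

where $\lambda$ is $\sigma$-finite and $(\omega,x)\mapsto f_\omega(x)$ is real and measurable.

On $\mathbb R^d$, this class contains $\|x-x'\|_q^q$ and, by Gaussian projection, $\|x-x'\|_2^q$. The class $\mathcal D_2$ of *squared Hilbertian* dissimilarities contains the squared distances in separable Hilbert feature spaces. It also contains $\mathcal D_1$, because $|a-b|=\int(\mathbb I\{a>t\}-\mathbb I\{b>t\})^2dt$.

## 3. The price of consensus for a general dissimilarity

Write $p(A,B)=\int_A\int_Bp\,d\mu\,d\mu$. We say that $\mu$ is *cohesive* for the ensemble if

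$$p(A,A^c)\ge\tfrac12\mu(A)\mu(A^c)\quad\text{for every measurable }A.\tag{3}$$

The first part of the next lemma is the standard observation that splitting a cell cannot improve a median. The second part combines it with the triangle inequality for $1-p$, familiar from [1,11].

**Lemma 1** (*Association Inside a Median Cell*).

(i) *The distribution $\mu$ is cohesive if and only if $\{\mathcal X\}$ is a Rand median. If $\mathcal C$ is a cell of positive mass of a Rand median, then $\mu(\cdot\mid\mathcal C)$ is cohesive.*

(ii) *If $\mu$ is cohesive, then, for all disjoint measurable sets $A$ and $B$,*

$$p(A,B)\ge\tfrac12\,\mu(A)\mu(B)\{\mu(A)+\mu(B)\}.\tag{4}$$

This determines the price of consensus of every dissimilarity up to a universal factor.

**Theorem 1.** *For every dissimilarity $D$, with $\kappa=\kappa(D)$,*

$$\max\{2,\sqrt{\kappa/2}\}\le\Lambda(D)\le\min\{2+2\kappa,\ 8\sqrt\kappa\}.$$

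*In particular, $\Lambda(D)$ is finite if and only if $\kappa(D)$ is finite, and $\Lambda(D)\le4$ for every metric. If $D$ is bounded, then, whatever the value of $\kappa$, every Rand median satisfies*

$$W_D(\overline{\mathcal P})\le\sqrt{2\|D\|_\infty W_D(\mathbf P)}.\tag{5}$$

**Remark 1** (*Local Optimality*). The upper bounds of Theorems 1 and 2 use only the cohesiveness of the cells. They therefore hold for any partition whose objective (1) cannot be lowered by splitting one cell in two.

## 4. Exact constants for powers of norms

Inequality (4) is an equality when $\mu$ is uniform on $[0,1]$, $p(u,u')=1-|u-u'|$, and $A$ and $B$ are opposite end segments. This kernel describes a cut at a uniform random position. Let $\xi,\xi'$ be independent and uniform on $(0,1)$, and consider its Poincaré constant

$$\Lambda_q=\sup_g\frac{\mathbb E|g(\xi)-g(\xi')|^q}{\mathbb E[(1-|\xi-\xi'|)\,|g(\xi)-g(\xi')|^q]},\tag{6}$$

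where $g$ ranges over the bounded, nondecreasing and nonconstant functions on $(0,1)$.

**Theorem 2** (*Exact Constants*). *Let $q\ge1$ and $D\in\mathcal D_q$. Then $\Lambda(D)\le\Lambda_q$. Equality holds if $\mathcal X\subset\mathbb R^d$ contains a segment and $D(x,x')=\|x-x'\|^q$ for some norm. Moreover,*

$$\Lambda_1=2,\qquad\Lambda_2=\frac4{3-\zeta^2}=2.5628\ldots,$$

*where $\zeta=1.19967\ldots$ is the positive root of $\zeta\tanh\zeta=1$.*

The constants do not depend on the dimension, the size of the ensemble or the number of cells. Ensembles of partitions with two cells already approach them.

**Remark 2** (*Ties*). In the examples proving the lower bounds, the median is $\{\mathcal X\}$. Adding a small proportion of copies of $\{\mathcal X\}$ to the ensemble makes (3) strict whenever $0<\mu(A)<1$. The median is then unique up to null sets, so no tie-breaking rule improves the constants.

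The bounds pass to medians computed from a sample. Fix an ensemble with $N$ blocks of positive mass, the smallest such mass being $\mu_{\min}$. Let $\widehat{\mathcal P}_n$ minimize, among block partitions, the average empirical Rand distance based on $n$ independent observations from $\mu$.

**Corollary 1** (*Empirical Medians*). *Let $\eta\in(0,1)$. With probability at least $1-2N\exp(-n\mu_{\min}\eta^2/3)$, for all dissimilarities $D$ with $\Lambda(D)<\infty$,*

$$W_D(\widehat{\mathcal P}_n)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\Lambda(D)\,W_D(\mathbf P).$$

## 5. Capping the number of cells — a negative result

The Rand median of a diverse ensemble can be very fragmented, see [15] and Proposition 2 below. An obvious remedy is to minimize $\Theta$ over $\Pi_L$ for some $L$. However generous the cap, this removes the guarantee.

**Theorem 3.** *Let $3\le K\le L$, $q\ge1$ and $D(x,x')=\|x-x'\|_2^q$ on $\mathbb R^{L+1}$. For every $R>0$, there are a distribution $\mu$ and an ensemble $\mathbf P$ of exact minimizers of $W_D$ over $\Pi_K$ such that every minimizer $\mathcal P$ of $\Theta$ over $\Pi_L$ satisfies*

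$$W_D(\mathcal P)\ge R\,W_D(\mathbf P)>0.$$

**Remark 3** (*On the Fast Rate Condition*). Take $L=K$ and constant sequences of partitions. Theorem 3 then shows that Proposition 2 in [7] fails without its condition (iii), that is, when the exponent $\alpha$ therein is zero.

## 6. A near-median with few cells

The failure above comes from minimizing $\Theta$ exactly under the cap. If a small relative error in $\Theta$ is allowed, the number of cells and the risk can be controlled together.

**Theorem 4** (*Consensus with Few Cells*). *There is a universal constant $c_0$ such that the following holds for every distribution $\mu$ and every ensemble $\mathbf P$ of partitions in $\Pi_K$.*

(i) *There is a block partition $\mathcal Q$ with at most $c_0K$ cells such that*

$$W_D(\mathcal Q)\le W_D(\mathbf P)\quad\text{for all }D\in\mathcal D_2.$$

(ii) *For every $\varepsilon\in(0,1]$, there is a block partition $\mathcal Q_\varepsilon$ with at most $c_0K/\varepsilon$ cells such that*

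$$\Theta(\mathcal Q_\varepsilon)\le(1+\varepsilon)\Theta^*\qquad\text{and}\qquad W_D(\mathcal Q_\varepsilon)\le\Lambda(D)\,W_D(\mathbf P)\quad\text{for all }D\in\mathcal D_2.$$

The partitions do not depend on $D$. One and the same consensus therefore serves for all weightings of the coordinates and all Hilbertian feature maps. For a single $D$, part (i) would hold with the best member of the ensemble. For all $D$ at once, the obvious candidate is the common refinement, which may have $K^M$ cells.

The theorem rests on a statement about finite weighted graphs. Let $V$ be the set of blocks of positive mass. For $x,y\in V$, write $\mu_x$ for the mass of $x$ and $p(x,y)$ for the constant value of the kernel on $x\times y$. For $U\subset V$, $f\in\mathbb R^U$ and a family $\mathcal Q$ of disjoint subsets of $U$, put

$$\deg_U(x)=\sum_{y\in U}p(x,y)\mu_y,\qquad\mathcal E_U(f)=\sum_{x,y\in U}p(x,y)\mu_x\mu_y(f_x-f_y)^2,$$

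$$\mathcal W_{\mathcal Q}(f)=\sum_{Q\in\mathcal Q}\sum_{x,y\in Q}\mu_x\mu_y(f_x-f_y)^2.$$

**Definition 2** (*Thin Family*). The family $\mathcal Q$ is *$\theta$-thin in $U$* if

- $\mathcal W_{\mathcal Q}(f)\le\theta\,\mathcal E_U(f)$ for all $f\in\mathbb R^U$;
- $\mu(Q)\le\theta\deg_U(x)$ whenever $x\in Q\in\mathcal Q$ and $\#Q\ge2$.

**Proposition 1** (*Spectral Rounding*). *Suppose that the members of the ensemble lie in $\Pi_K$. For every $\theta\in(0,1]$, every $U\subset V$ has a partition which is $\theta$-thin in $U$ and has at most $c_1K/\theta$ cells, where $c_1$ is a universal constant.*

The order $K$ in Theorem 4(i) is necessary, as one sees by taking $K$ points and the partition into singletons. The next result shows that the order $K/\varepsilon$ in (ii) is necessary too, and that $\mathcal D_2$ cannot be replaced by the class of all metrics.

**Proposition 2** (*Optimality*).

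(i) *For $K\ge3$ and $\varepsilon\in(0,1]$, there are a finite probability space and an ensemble in $\Pi_K$ such that every partition with $\Theta(\mathcal P)\le(1+\varepsilon)\Theta^*$ has at least $K/(4\varepsilon)$ cells.*

(ii) *For all integers $c,R\ge1$, there are a finite probability space, an integer $K$ and an ensemble $\mathbf P$ in $\Pi_K$ such that each $\mathcal Q\in\Pi_{cK}$ satisfies $W_D(\mathcal Q)\ge R\,W_D(\mathbf P)>0$ for some metric $D$.*

## 7. Conclusion

Rand aggregation has a distribution-free guarantee comparable to that of the majority vote. Its price is governed by the triangle constant of the dissimilarity and has been computed exactly for the usual criteria. The guarantee is lost when the number of cells is capped, but for squared Hilbertian criteria it is retained by a near-median with $O(K/\varepsilon)$ cells.

Two points remain open. We only know that the supremum of $\Lambda(D)$ over all metrics lies in $[2,4]$. Also, Theorem 4 is an existence result with a very large constant, and we do not provide an efficient algorithm attaining it.

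## Appendix. Technical proofs

**Proof of Lemma 1.** (i) By (1),

$$\Theta(\mathcal P)-\Theta(\{\mathcal X\})=\sum_{A\in\mathcal P}\{2p(A,A^c)-\mu(A)\mu(A^c)\},$$

which gives the equivalence. Splitting a cell $\mathcal C$ into $A$ and $\mathcal C\setminus A$ changes $\Theta$ by $2\{2p(A,\mathcal C\setminus A)-\mu(A)\mu(\mathcal C\setminus A)\}$. For a median, this is nonnegative.

(ii) Let $E=(A\cup B)^c$, and let $a,b,e$ be the masses of $A,B,E$. By transitivity, $p(x,y)\ge p(x,z)+p(z,y)-1$. Integration over $A\times B\times E$ gives

$$e\,p(A,B)\ge b\,p(A,E)+a\,p(B,E)-abe.$$

By (3), $p(A,E)\ge a(1-a)/2-p(A,B)$ and $p(B,E)\ge b(1-b)/2-p(A,B)$. Since $a+b+e=1$, substitution yields

$$p(A,B)\ge ab\{1-(a+b)/2-e\}=ab(a+b)/2.\qquad\square$$

If $\mathbb E_{\mathcal C}$ denotes expectation under $\mu(\cdot\mid\mathcal C)^{\otimes2}$, then

$$W_D(\overline{\mathcal P})=\sum_{\mathcal C}\mu(\mathcal C)^2\,\mathbb E_{\mathcal C}[D],\qquad W_D(\mathbf P)\ge\sum_{\mathcal C}\mu(\mathcal C)^2\,\mathbb E_{\mathcal C}[pD],\tag{7}$$

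where the sums run over the cells of $\overline{\mathcal P}$ with positive mass. To bound $\Lambda(D)$ from above, it thus suffices to compare $\mathbb E[D]$ with $\mathbb E[pD]$ for cohesive $\mu$.

**Proof of Theorem 1.** *Upper bounds.* Let $\mu$ be cohesive, with $\mathbb E[pD]<\infty$. Let $x$ lie in a block $A$ of positive mass. The function $p(x,\cdot)$ depends only on $A$ and equals $1$ on $A$. For any measurable $B$, applying (4) to $A$ and $B\setminus A$ gives

$$\int_Bp(x,y)\,\mu(dy)\ge\mu(B\cap A)+\tfrac12\mu(B\setminus A)\mu(A\cup B)\ge\tfrac12\mu(B)^2.$$

Put $T_x(t)=\mu\{y:D(x,y)>t\}$ and $e(x)=\int p(x,y)D(x,y)\mu(dy)$, so that $\mathbb E[e(X)]=\mathbb E[pD]$. Integrating over the level sets of $D(x,\cdot)$, we get, for almost all $x$,

$$2e(x)\ge\int_0^\infty T_x(t)^2\,dt=\mathbb E\min\{D(x,X'),D(x,X'')\}.\tag{8}$$

Consider a triangle with dissimilarities $d_1\le d_2\le d_3$. The sum over its vertices of the smaller incident dissimilarity is $2d_1+d_2$, while $d_1+d_2+d_3\le(1+\kappa)(d_1+d_2)$. Applying this to $X,X',X''$ and using (8) gives $\mathbb E[D]\le2(1+\kappa)\mathbb E[pD]$.

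Next, (8) implies $tT_x(t)^2\le2e(x)$, so $T_x(t)<1/2$ for $t>8e(x)$. If $t>8e(x)$ and $t'>8e(y)$, there is therefore a point $z$ with $D(x,z)\le t$ and $D(y,z)\le t'$. Hence $D(x,y)\le8\kappa\{e(x)+e(y)\}$, and so

$$D(x,y)\le\min\{D(x,y),8\kappa e(x)\}+\min\{D(x,y),8\kappa e(y)\}.$$

By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E\min\{D(x,X'),8\kappa e(x)\}=\int_0^{8\kappa e(x)}T_x(t)\,dt\le4\sqrt\kappa\,e(x).$$

Thus $\mathbb E[D]\le8\sqrt\kappa\,\mathbb E[pD]$.

In the same way, $\mathbb E[D(x,X')]\le(2\|D\|_\infty e(x))^{1/2}$, whence $\mathbb E[D]\le(2\|D\|_\infty\mathbb E[pD])^{1/2}$. Inequality (5) follows from (7), the Cauchy–Schwarz inequality and $\sum\mu(\mathcal C)^2\le1$.

*Lower bounds.* Let $\mu$ be uniform on two points, and let the ensemble consist of $\{\mathcal X\}$ and a partition separating them. Then $\{\mathcal X\}$ is a median, and the ratio of the risks is $2$.

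Suppose now that $k=D(x,y)/\{D(x,z)+D(z,y)\}>2$. For a rational $u\in(0,1/2)$, give $x,y,z$ the masses $u,u,1-2u$. Let a proportion $u$ of the ensemble be $\{\mathcal X\}$, and divide the rest equally between $\{\{x\},\{x\}^c\}$ and $\{\{y\},\{y\}^c\}$. Then $p(x,y)=u$ and $p(x,z)=p(y,z)=(1+u)/2$. Condition (3) is clear for $A=\{z\}$ and holds with equality for $\{x\}$ and $\{y\}$. So $\{\mathcal X\}$ is a median, and

$$\Lambda(D)\ge\frac{ku+1-2u}{ku^2+(1-2u)(1+u)/2}\ge\frac{ku}{ku^2+1/2}.$$

Letting $u\to(2k)^{-1/2}$ gives $\Lambda(D)\ge\sqrt{k/2}$. It remains to take the supremum over such triples. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $\mu$ be cohesive. By (2), Tonelli's theorem and monotone convergence under truncation, it suffices to treat $|f(x)-f(x')|^q$ for bounded $f$. Let $g$ be the quantile function of $f(X)$.

For $s\le t$, put $a=\mu\{f\le s\}$ and $b=\mu\{f>t\}$. The integral of $1-|u-u'|$ over $(0,a)\times(1-b,1)$ is $ab(a+b)/2$. Hence (4) reads

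$$\mathbb E[p\,\mathbb I\{f(X)\le s,\ f(X')>t\}]\ge\mathbb E[(1-|\xi-\xi'|)\,\mathbb I\{g(\xi)\le s,\ g(\xi')>t\}].\tag{9}$$

We have $(v'-v)_+^q=\int\mathbb I\{v\le s,\ v'>t\}\,\varrho(ds,dt)$ for a positive measure $\varrho$ on $\{s\le t\}$. For $q>1$, it has density $q(q-1)(t-s)^{q-2}$. For $q=1$, it is the image of Lebesgue measure under $s\mapsto(s,s)$. Integrating (9) against $\varrho$ and using symmetry gives

$$\mathbb E[p\,|f(X)-f(X')|^q]\ge\mathbb E[(1-|\xi-\xi'|)\,|g(\xi)-g(\xi')|^q]\ge\Lambda_q^{-1}\,\mathbb E|f(X)-f(X')|^q.$$

*Sharpness.* Identify the segment with an interval, on which $D$ is a multiple of $|x-x'|^q$. By density in $L^q$ and affine invariance, we may restrict (6) to continuous, strictly increasing functions $g$ from $[0,1]$ into this interval.

Let $\mu$ be uniform on the points $x_i=g(i/N)$, $1\le i\le N$. Let $\mathcal P^{(m)}$ consist of $\{x_1,\dots,x_m\}$ and its complement, for $1\le m\le N$. Then $p(x_i,x_j)=1-|i-j|/N$, and (3) amounts to

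$$\sum_{i\in A,\ j\notin A}|i-j|\le\frac N2\,\#A\,\#A^c\quad\text{for all }A\subset\{1,\dots,N\}.\tag{10}$$

For $i\ne j$, let $\beta(i,l,j)$ equal $1$ if $l$ lies strictly between $i$ and $j$, $1/2$ if $l\in\{i,j\}$, and $0$ otherwise. Then $|i-j|=\sum_l\beta(i,l,j)$. Moreover, $\beta(i,l,j)+\beta(l,i,j)\le1$ whenever $j\notin\{i,l\}$. The terms with $l\in A$ thus contribute at most $(\#A)^2\#A^c/2$ to the left side of (10). Symmetrically, those with $l\notin A$ contribute at most $\#A(\#A^c)^2/2$.

This proves (10), so $\{\mathcal X\}$ is a median. As $N\to\infty$, the ratio of the risks tends to the quotient in (6).

*The case $q=1$.* When $s=t$, we have $a+b=1$, and the right side of (9) equals $ab/2$. The quotient in (6) is therefore $2$ for every $g$.

*The case $q=2$.* Transfer $g$ affinely to $[-1,1]$ and center it. Put $G(x)=\int_{-1}^xg$, so that $G(\pm1)=0$. We have

$$\iint(g(x)-g(y))^2=4\int g^2,\qquad\int_{-1}^1|x-y|\,dy=1+x^2,\qquad\iint|x-y|g(x)g(y)=-2\int G^2.$$

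The kernel becomes $1-|x-y|/2$, so the reciprocal of the quotient in (6) is

$$1-\frac{\int(1+x^2)g^2+2\int G^2}{4\int g^2}=\frac{3-\zeta^2}4+\frac{\int(\zeta^2-x^2)G'^2-2\int G^2}{4\int g^2}.\tag{11}$$

Let $G_0(x)=1-(x/\zeta)\operatorname{artanh}(x/\zeta)$. Differentiation gives

$$-\big((\zeta^2-x^2)G_0'\big)'=2G_0.$$

The function $G_0$ is strictly concave, and it vanishes at $\pm1$ because $\tanh\zeta=1/\zeta$. It is thus positive on $(-1,1)$. Since $\zeta>1$, the Sturm–Liouville problem above is regular, and $2$ is its smallest Dirichlet eigenvalue. By the Rayleigh principle, the last term of (11) is nonnegative. It vanishes for $g=-G_0'$, which is bounded, centered and increasing. $\square$

**Proof of Corollary 1.** Let $\mu_n$ be the empirical measure. By the multiplicative Chernoff bound, with the stated probability $|\mu_n(A)/\mu(A)-1|\le\eta$ for all blocks $A$ of positive mass. The measure $\tilde\mu=\sum_A\mu_n(A)\mu(\cdot\mid A)$ then lies between $(1-\eta)\mu$ and $(1+\eta)\mu$.

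On block partitions, the objective (1) is the same under $\mu_n$ and $\tilde\mu$. So $\widehat{\mathcal P}_n$ is a Rand median for $\tilde\mu$. Apply Definition 1 to $\tilde\mu$ and compare the risks under the two measures. $\square$

**Proof of Theorem 3.** Let $e_1,\dots,e_{L+1}$ be the canonical basis. Give mass $h$ to each $x_i=\delta e_i$, $1\le i\le L$, and mass $h/(2L)$ to $x_0=e_{L+1}$, where $h$ normalizes the total mass.

A partition joining $x_0$ to some $x_i$ has risk at least $h^2/L$. One that isolates $x_0$ has risk at most $(\sqrt2\delta)^q$. For small $\delta$, the minimizers over $\Pi_K$ therefore isolate $x_0$ and divide the other points as evenly as possible into $K-1$ groups. Their risk is positive since $L>K-1$. Let $\mathbf P$ contain one minimizer for each such division.

By symmetry, $p(x_i,x_j)=p_0$ for $1\le i<j\le L$, where $p_0$ is the proportion of these pairs joined by a minimizer. As $K-1\ge2$, it is at most the proportion for an even division into two groups. Hence $p_0\le(L-1)/(2L)$.

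In (1), joining $x_i$ and $x_j$ thus costs $2h^2(1-2p_0)\ge2h^2/L$, whereas joining $x_0$ and $x_i$ costs $h^2/L$. A partition in $\Pi_L$ must join at least one pair among the $L+1$ points. Every minimizer of $\Theta$ over $\Pi_L$ therefore joins $x_0$ to some $x_i$, and has risk at least $h^2/L$. Let $\delta\to0$. $\square$

**Proof of Proposition 1.** For nonnegative measures $\omega,\omega'$ on $V$, write

$$p\omega(x)=\sum_yp(x,y)\omega_y,\qquad\langle\omega,\omega'\rangle=\sum_{x,y}p(x,y)\omega_x\omega'_y=\frac1M\sum_{m=1}^M\sum_{\mathcal C\in\mathcal P^{(m)}}\omega(\mathcal C)\omega'(\mathcal C).$$

This form is positive semidefinite, and $\omega(V)^2/K\le\langle\omega,\omega\rangle\le\omega(V)^2$. We measure progress by the maximum diversity in the sense of [16]:

$$\Delta(U)=\sup\{\omega(U)^2/\langle\omega,\omega\rangle:\ \omega\ne0\text{ supported in }U\},\qquad\Delta(\emptyset)=0.$$

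For nonempty $U$, we have $1\le\Delta(U)\le K$. Take $\omega_x=\mu_x/\deg_U(x)$ on $U$. The inequality $2ab\le a^2+b^2$, applied to the inverse degrees, gives $\langle\omega,\omega\rangle\le\omega(U)$. Hence

$$\sum_{x\in U}\frac{\mu_x}{\deg_U(x)}\le\Delta(U).\tag{12}$$

The proposition follows by iterating the next lemma.

**Lemma 2** (*One Round*). *Let $U\subset V$ be nonempty and $\theta\in(0,1]$. There are a set $U'\subset U$ with $\Delta(U')\le\Delta(U)/2$ and a partition of $U\setminus U'$ which is $\theta$-thin in $U$ and has at most $c_2\Delta(U)/\theta$ cells. The constant $c_2$ is universal.*

Indeed, in round $t=0,1,\dots$, apply the lemma to the remaining set with $\theta_t=(\theta/3)(2/3)^t$. The process stops, since $\Delta\ge1$ on nonempty sets. Both $\mathcal E_U$ and $\deg_U$ increase with $U$, and $\sum_t\theta_t=\theta$. The union of the families obtained is therefore $\theta$-thin in $U$. Its number of cells is at most $\sum_tc_22^{-t}K/\theta_t=12c_2K/\theta$. $\square$

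We need the following result, in which $v^{\otimes2}=vv^\top$ and $\preceq$ is the positive semidefinite order.

**Lemma 3** (*See Theorem 1.4 in [17]*). *Let $w_1,\dots,w_l$ be independent, finitely supported random vectors in a Euclidean space. Suppose that $\sum_i\mathbb E[w_i^{\otimes2}]\preceq I$ and that $\mathbb E\|w_i\|^2\le1$ for all $i$. Then $\sum_iw_i^{\otimes2}\preceq4I$ with positive probability.*

In [17], the expectations sum exactly to $I$. This is arranged by appending deterministic vectors of norm at most one.

**Proof of Lemma 2.** We construct a weighted set $S$ of relays, select a few centers among them, and send points to centers through relays. The use of intermediate points is borrowed from rounding in facility location, see [6]. Write $\Delta,\deg,\mathcal E$ for $\Delta(U),\deg_U,\mathcal E_U$.

*Step 1: relays.* Put $U_0=U$. Given $U_j$, let $S_j$ be the union of all sets $A\subset U_j$ such that $\deg_A\ge2^{-j}$ on $A$. This union has the same property. Define

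$$\nu^j=2^j\mu|_{S_j},\qquad U_{j+1}=\Big\{x\in U_j:\ \sum_{i\le j}p\nu^i(x)<1\Big\}.$$

Since $p\nu^j\ge1$ on $S_j$, the set $U_{j+1}$ misses $S_j$. It is empty as soon as $2^{-j}\le\min_x\mu_x$. Put $S=\bigcup_jS_j$, $\nu=\sum_j\nu^j$ and $k=\nu(S)$. For $y\in S_j$, put $s_y=2^{-j}$, so that $\mu_y=s_y\nu_y$.

We claim that

$$\langle\mu|_A,\mu|_A\rangle\le4\cdot2^{-j}\mu(A)\quad\text{for }A\subset U_j.\tag{13}$$

This is clear for $j=0$. For $j\ge1$, a nonempty $A\subset U_j$ lies in $U_{j-1}\setminus S_{j-1}$, so it contains a point $x$ with $\deg_A(x)<2^{1-j}$. Deleting $x$ lowers the left side by at most $2\mu_x\deg_A(x)\le4\cdot2^{-j}\mu_x$. The claim follows by induction on $\#A$.

Next,

$$\langle\nu|_B,\nu|_B\rangle\le6\nu(B)\quad\text{for }B\subset S.\tag{14}$$

Indeed, pairs in the same $S_j$ contribute at most $4\nu(B)$ by (13). The other pairs contribute at most $2\nu(B)$, because $\sum_{i<j}p\nu^i<1$ on $S_j$.

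If $p(\nu|_B)\ge\gamma$ on a set $A$, then $\gamma\,\omega(A)\le\langle\omega,\nu|_B\rangle$ for every $\omega$ supported in $A$. The Cauchy–Schwarz inequality and (14) then give

$$\Delta(A)\le6\nu(B)/\gamma^2.\tag{15}$$

As $p\nu\ge1$ on $U$, this yields $\Delta\le6k$. Also $k^2\le\Delta\langle\nu,\nu\rangle\le6\Delta k$. Thus $\Delta/6\le k\le6\Delta$.

*Step 2: reduction of the dimension.* The operator

$$(Pf)_x=\frac1{\deg(x)}\sum_{y\in U}p(x,y)\mu_yf_y$$

is self-adjoint for the inner product $(f,f')=\sum_x\mu_x\deg(x)f_xf'_x$. It is Markov and positive semidefinite, so its eigenvalues lie in $[0,1]$. Its trace is at most $6k$ by (12). Moreover, $\mathcal E(f)=2(f,f-Pf)$.

Let $H$ be the span of the eigenvectors with eigenvalues in $(1/2,1)$. Its dimension $r$ is at most $12k$. Every $f$ decomposes as $f=f^0+g+h$, where $Pf^0=f^0$, $g\in H$, and $h$ belongs to the eigenvalues in $[0,1/2]$. Then

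$$\mathcal E(f^0)=0,\qquad\mathcal E(f)=\mathcal E(g)+\mathcal E(h),\qquad\sum_x\mu_x\deg(x)h_x^2\le\mathcal E(h).\tag{16}$$

Equip $H$ with the Euclidean norm $\mathcal E^{1/2}$, and let $v_x\in H$ represent the linear form $g\mapsto g_x$. By the definition of $\mathcal E$,

$$\sum_{x,y\in U}p(x,y)\mu_x\mu_y(v_x-v_y)^{\otimes2}=I.\tag{17}$$

If $r=0$, the conditions on operators on $H$ below are void.

*Step 3: centers.* For $y,z\in S$, put

$$p'(y,z)=p(y,z)\,\mathbb I\{s_y=s_z\},\qquad A_z=s_z\sum_{y\in S}p'(y,z)\mu_y(v_y-v_z)^{\otimes2}.$$

Then $\sum_zp'(y,z)\nu_z\ge1$ for $y\in S$, and $\sum_z\nu_zA_z\preceq I$ by (17). Set $\epsilon_0=1/2304$ and $T=288/\epsilon_0^2$.

We choose centers $z_1,z_2,\ldots\in S$ successively, repetitions being allowed. After $i$ choices, put

$$\Sigma=\sum_{l\le i}A_{z_l},\qquad b=24T+\frac{2Ti}k,\qquad u(y)=\prod_{l\le i}(1-p'(y,z_l)),\qquad\delta=\sum_{y\in S}\nu_yu(y).$$

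We stop when $\delta\le\epsilon_0k$. As in [3,9], we maintain the barrier conditions

$$\Sigma\prec bI,\qquad\operatorname{tr}(bI-\Sigma)^{-1}\le k/(2T).\tag{18}$$

They hold initially because $r\le12k$.

Suppose that $\delta>\epsilon_0k$. Let $b'=b+2T/k$ and $R=(b'I-\Sigma)^{-1}$. Call $z$ *admissible* if

$$\operatorname{tr}(RA_z)\le\tfrac12\qquad\text{and}\qquad\operatorname{tr}(R^2A_z)\le(T/k)\operatorname{tr}R^2.$$

For such a point, $R^{1/2}A_zR^{1/2}\preceq I/2$. So $b'I-\Sigma-A_z$ is positive definite, with inverse at most $R+2RA_zR$. Therefore

$$\operatorname{tr}(b'I-\Sigma-A_z)^{-1}\le\operatorname{tr}R+(b'-b)\operatorname{tr}R^2\le\operatorname{tr}(bI-\Sigma)^{-1},$$

the last inequality being checked eigenvalue by eigenvalue. Any admissible choice thus preserves (18).

Since $\sum_z\nu_zA_z\preceq I$ and $\operatorname{tr}R\le k/(2T)$, Markov's inequality shows that the set $B$ of inadmissible points has $\nu(B)\le2k/T$. Choosing $z$ lowers $\delta$ by $\gamma(z)=\sum_y\nu_yu(y)p'(y,z)$. We have $\sum_z\nu_z\gamma(z)\ge\delta>\epsilon_0k$, whereas (14) gives

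$$\sum_{z\in B}\nu_z\gamma(z)\le\langle\nu,\nu|_B\rangle\le6k\sqrt{2/T}=\epsilon_0k/2.$$

So some admissible $z$ has $\gamma(z)\ge\epsilon_0/2$, and we choose it.

As $\delta$ starts at $k$, the process stops after $J\le2k/\epsilon_0$ steps. Let

$$G=\Big\{y\in S:\ \sum_{i\le J}p'(y,z_i)\ge\tfrac12\Big\}.$$

On $S\setminus G$ we have $u>1/2$. With $c_3=24T+4T/\epsilon_0$, we conclude that

$$\sum_{i\le J}A_{z_i}\preceq c_3I,\qquad\nu(S\setminus G)\le2\epsilon_0k.\tag{19}$$

*Step 4: routing to the relays.* For $x\in U$, let $t(x)$ be the index $t$ with $x\in U_t\setminus U_{t+1}$. For $y\in S$ and $B\subset S$, put

$$a(x,y)=p(x,y)\nu_y\,\mathbb I\{2^{-t(x)}\le s_y\le4\deg(x)\},\qquad a(x,B)=\sum_{y\in B}a(x,y).$$

The sum of $p(x,y)\nu_y$ over $s_y\ge2^{-t(x)}$ is at least $1$. Its sum over $s_y>4\deg(x)$ is at most $1/4$, since $\nu_y=\mu_y/s_y$. Hence $a(x,S)\ge3/4$.

Let $N(B)=\{x\in U:a(x,B)\ge1/4\}$. Fix $t$, and put $N_t=\{x\in N(B):t(x)=t\}$ and $B_t=\{y\in B:s_y\ge2^{-t}\}$. By (13) and (14),

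$$\mu(N_t)/4\le\langle\mu|_{N_t},\nu|_{B_t}\rangle\le\{24\cdot2^{-t}\mu(N_t)\nu(B_t)\}^{1/2}.$$

So $\mu(N_t)\le384\cdot2^{-t}\nu(B_t)$. Summing the geometric series in $t$ gives

$$\mu(N(B))\le768\sum_{y\in B}s_y\nu_y=768\,\mu(B).\tag{20}$$

Define $U'=N(S\setminus G)$. By (15) and (19),

$$\Delta(U')\le192\,\epsilon_0k=k/12\le\Delta/2.$$

Every point $x$ of $F=U\setminus U'$ has $a(x,G)\ge1/2$.

Consider the network on disjoint copies of $F$ and $G$ with the following capacities: $\mu_x$ from the source to $x\in F$, $4\mu_xa(x,y)$ from $x$ to $y\in G$, and $768\mu_y$ from $y$ to the sink. Take any cut, and let $B$ be the part of $G$ on the source side. The edges from $B$ to the sink contribute at least $\mu(N(B))$, by (20). Each $x\in F\setminus N(B)$ has $a(x,G\setminus B)\ge1/4$, so it contributes at least $\mu_x$ on whichever side it lies.

By the max-flow min-cut theorem, some flow saturates all source edges. In other words, there are probability distributions $\pi(x,\cdot)$ on $G$, for $x\in F$, such that

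$$\pi(x,y)\le4a(x,y),\qquad\sum_{x\in F}\mu_x\pi(x,y)\le768\,\mu_y.\tag{21}$$

*Step 5: rounding.* Independently for each $x\in F$, draw $Y$ from $\pi(x,\cdot)$, draw an index $i\le J$ with probability proportional to $p'(Y,z_i)$, and set $Z=Z(x)=z_i$. As $Y\in G$, the conditional probability of $i$ is at most $2p'(Y,z_i)$. Note that $s_Z=s_Y\le4\deg(x)$. Define

$$w_x=\Big(\sqrt{\mu_xs_Z}\,(v_x-v_Z),\ \sqrt{\mu_x/(ks_Z)}\Big)\in H\oplus\mathbb R.$$

We have $(v_x-v_Z)^{\otimes2}\preceq2(v_x-v_Y)^{\otimes2}+2(v_Y-v_Z)^{\otimes2}$. Together with (17), (19) and (21), this gives

$$\sum_{x\in F}\mathbb E[\mu_xs_Z(v_x-v_Z)^{\otimes2}]\preceq8I+3072\sum_{i\le J}A_{z_i}\preceq(8+3072c_3)I.$$

By (21) again, $\sum_{x\in F}\mathbb E[\mu_x/(ks_Z)]\le768$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Hence

$$\sum_{x\in F}\mathbb E[w_x^{\otimes2}]\preceq c_4I,\qquad c_4=2(8+3072c_3).$$

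Taking traces, we see that at most $r+1$ points have $\mathbb E\|w_x\|^2>c_4$. Make each of them a singleton cell, and let $F'$ be the rest of $F$. Lemma 3, applied to the vectors $w_x/\sqrt{c_4}$, provides a realization of $(Z(x))_{x\in F'}$ such that

$$\sum_{x\in F'}\mu_xs_{Z(x)}(g_x-g_{Z(x)})^2\le4c_4\mathcal E(g)\quad(g\in H),\qquad\sum_{x\in F'}\frac{\mu_x}{s_{Z(x)}}\le4c_4k.\tag{22}$$

*Step 6: cells.* Let $\eta=\theta/(16c_4)$. For each center $z$, start from the singletons of $\{x\in F':Z(x)=z\}$, and merge two groups of mass at most $\eta s_z/2$ as long as this is possible. At the end, every group with at least two elements has mass at most $\eta s_z$. All groups except possibly one have mass greater than $\eta s_z/2$.

These groups and the singletons of Step 5 form a partition $\mathcal Q$ of $F$. By (22),

$$\#\mathcal Q\le r+1+J+8c_4k/\eta.$$

Since $k\le6\Delta$ and $\Delta\ge1$, this is at most $c_2\Delta/\theta$ for a universal $c_2$. If $x\in Q\in\mathcal Q$ and $\#Q\ge2$, then $\mu(Q)\le4\eta\deg(x)\le\theta\deg(x)$.

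It remains to bound $\mathcal W_{\mathcal Q}$. For any function $\varphi$ and any real number $c$,

$$\sum_{x,y\in Q}\mu_x\mu_y(\varphi_x-\varphi_y)^2\le2\mu(Q)\sum_{x\in Q}\mu_x(\varphi_x-c)^2.$$

Apply this to each nonsingleton cell, first with $\varphi=g$ and $c$ the value of $g$ at its center, then with $\varphi=h$ and $c=0$. By (22) and (16),

$$\mathcal W_{\mathcal Q}(g)\le8\eta c_4\,\mathcal E(g),\qquad\mathcal W_{\mathcal Q}(h)\le8\eta\,\mathcal E(h).$$

Finally, $\mathcal E(f^0)=0$ implies $f^0_x=f^0_y$ whenever $p(x,y)>0$. Each $x\in F'$ is linked to $Z(x)$ by two such pairs, so $f^0$ is constant on every cell. Therefore

$$\mathcal W_{\mathcal Q}(f)\le2\mathcal W_{\mathcal Q}(g)+2\mathcal W_{\mathcal Q}(h)\le16\eta c_4\,\mathcal E(f)=\theta\,\mathcal E(f).\qquad\square$$

**Proof of Theorem 4.** We identify a set of blocks with its union, and attach null blocks to any cell. We first show that a partition $\mathcal Q$ of $U\subset V$ which is $1$-thin in $U$ satisfies

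$$\sum_{Q\in\mathcal Q}\iint_{Q^2}D\,d\mu\,d\mu\le\iint_{U^2}pD\,d\mu\,d\mu\quad\text{for all }D\in\mathcal D_2.\tag{23}$$

As in the proof of Theorem 2, it suffices to consider the squared increments of a bounded function $f$. Let $\bar f_x$ and $\sigma_x^2$ be its conditional mean and variance on the block $x$. The two sides of (23) are then

$$\mathcal W_{\mathcal Q}(\bar f)+2\sum_{Q\in\mathcal Q}\sum_{x\in Q}\mu_x\mu(Q)\sigma_x^2\qquad\text{and}\qquad\mathcal E_U(\bar f)+2\sum_{x\in U}\mu_x\deg_U(x)\sigma_x^2.$$

Thinness gives (23), since $\mu_x\le\deg_U(x)$ covers the singleton cells. Part (i) follows from Proposition 1 with $U=V$ and $\theta=1$.

For (ii), put $\theta=\varepsilon/3$ and take a block partition $\overline{\mathcal P}$ that is a median. Call one of its cells $\mathcal C$ *major* if

$$\mu(\mathcal C)^2\ge\theta\sum_{x\in\mathcal C}\mu_x\deg_V(x).$$

By the Cauchy–Schwarz inequality, a major cell has $\sum_{x\in\mathcal C}\mu_x/\deg_V(x)\ge\theta$. By (12), there are at most $K/\theta$ major cells.

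Let $U$ be the union of the other cells, and let $\mathcal Q$ be the $\theta$-thin partition of $U$ given by Proposition 1. Let $\mathcal Q_\varepsilon$ consist of the major cells and the cells of $\mathcal Q$. It has at most $3(1+c_1)K/\varepsilon$ cells.

On a major cell, Lemma 1(i) and Definition 1 give $\mathbb E_{\mathcal C}[D]\le\Lambda(D)\mathbb E_{\mathcal C}[pD]$. Together with (23) and $\Lambda(D)\ge1$, this proves the bound on the risk.

To bound $\Theta$, put $\rho=\sum_{x\in U}\mu_x\deg_V(x)$. The squared masses of the nonmajor cells sum to at most $\theta\rho$. By thinness, so do those of the cells of $\mathcal Q$ with at least two blocks. Every pair on which $\overline{\mathcal P}$ and $\mathcal Q_\varepsilon$ disagree lies in a cell of one of these two kinds, so $d_R(\overline{\mathcal P},\mathcal Q_\varepsilon)\le2\theta\rho$. On the other hand, (1) gives

$$\Theta^*\ge\mathbb E[(p-\Phi_{\overline{\mathcal P}})\,\mathbb I\{X\in U\}]\ge(1-\theta)\rho.$$

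By the triangle inequality for $d_R$,

$$\Theta(\mathcal Q_\varepsilon)\le\Big(1+\frac{2\theta}{1-\theta}\Big)\Theta^*\le(1+\varepsilon)\Theta^*.\qquad\square$$

**Proof of Proposition 2.** (i) Let $\mu$ be uniform on $N\ge K/\varepsilon$ points. Let the ensemble consist of the partitions induced by all $K^N$ labelings. Off the diagonal $p=1/K$, so

$$\Theta(\mathcal P)=\frac{1-1/N}K+\Big(1-\frac2K\Big)\Big(\sum_{\mathcal C\in\mathcal P}\mu(\mathcal C)^2-\frac1N\Big).$$

The median is the partition into singletons, and $\Theta^*\le1/K$. If $\mathcal P$ has $L$ cells and $\Theta(\mathcal P)\le(1+\varepsilon)\Theta^*$, then $(1/L-1/N)/3\le\varepsilon/K$. Thus $L\ge K/(4\varepsilon)$.

(ii) Put $s=2c$, $\ell=2sR$ and $M=s\ell$. The free product of $M$ cyclic groups $H_1,\dots,H_M$ of order $s$ is residually finite [12]. It therefore has a finite quotient $\Gamma$ in which no nonempty reduced word with at most $2\ell$ syllables becomes the identity. Let $\mu$ be uniform on $\Gamma$ and $N=\#\Gamma$. Let $\mathcal P^{(m)}$ be the partition into left cosets of $H_m$, which has $K=N/s$ cells.

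A word representing $x^{-1}y$ describes a path from $x$ to $y$, each step of which stays in one coset. By the choice of $\Gamma$, two distinct points are linked by at most one reduced word with fewer than $\ell$ syllables.

Let $\mathcal Q$ have at most $cK=N/2$ cells. It joins at least $N/2$ unordered pairs of distinct points, and we select exactly $N/2$ of them. For each selected pair, mark the first coset on its reduced path with fewer than $\ell$ steps, if there is such a path. Give length $\ell$ to steps in marked cosets and length $1$ to all other steps. Let $D$ be the resulting shortest-path metric.

Reducing a word does not increase the length of its path, so every selected pair is at distance at least $\ell$. Hence $W_D(\mathcal Q)\ge\ell/N$. There are $MN/s$ cosets, at most $N/2$ of which are marked. Therefore

$$0<W_D(\mathbf P)\le\frac{s^2}{MN^2}\Big(\frac{MN}s+\frac{\ell N}2\Big)\le\frac{2s}N.$$

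The ratio of the two risks is at least $\ell/(2s)=R$. $\square$
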